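# The Optimal Trade-off between Sampling Rounds and Random Features in $l_p$ Multiple Kernel Learning, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Kernel Learning (MKL) can be carried out by repeatedly sampling a kernel and one of its random features. Li et al (2017) proposed such a scheme with a uniform distribution over the kernels. Revising this distribution saves features, but every revision costs a pass over all kernels, or a synchronization of the machines that hold them. We determine how many revisions are needed. Consider learners that draw $S$ bounded random features from $m$ kernels in $R\le S$ rounds, using arbitrary per-kernel scores, and output a linear combination of the drawn features. For convex Lipschitz losses and every $p\ge1$, we prove that their best worst-case excess risk over the normalized $l_p$ MKL ball is
$$\frac1{\sqrt S}\left(1+\frac{\min(m,S)^{1/(2p)}}{R^{1+1/(2p)}}\right),$$
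up to factors polylogarithmic in $m$ and $S$. Up to the same factors, $\min(m,S)^{1/(2p+1)}$ rounds are therefore necessary and sufficient to reach the single-kernel rate $S^{-1/2}$. The upper bound is attained by a simple improper algorithm. The lower bound uses the absolute loss and rests on a communication bound for pointer chasing on permutations.

## 1 INTRODUCTION

When data come with many candidate representations, Multiple Kernel Learning chooses a weighted combination of $m$ base kernels together with the predictor. An $l_p$ constraint on the weights moves between selecting a few kernels ($p=1$) and averaging all of them ($p\to\infty$). Storing $m$ kernel matrices is too expensive for large problems, so scalable methods replace the kernels by random features (Rahimi and Recht, 2009; Dai et al, 2014).

Triply stochastic gradient descent (Li et al, 2017) samples the kernel as well. Each iteration picks a uniformly random kernel and adds one of its features to the model. Its authors point to parallel implementation as a benefit of this design. Indeed, the draws never depend on the state of the learner, so all of them can be made at once.

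The price is that most features may come from kernels of negligible weight. At the other extreme, a greedy learner examines all kernels before it adds each feature. It builds a small model, but it is completely sequential. This raises a basic question about kernel sampling: *how often must the distribution over kernels be revised, if the model may contain only $S$ features?*

We answer this question up to logarithmic factors, for learners with $R$ rounds of sampling in the sense of Definition 2.1. The answer is governed by
$$\kappa=\kappa_p(m,S,R):=\frac1{\sqrt S}\left(1+\frac1R\Big(\frac{\min(m,S)}{R}\Big)^{1/(2p)}\right).\tag{1}$$
The first term is the cost of approximating a single kernel. The second is the cost of not knowing the kernel weights. It drops to the level of the first at $R=\min(m,S)^{1/(2p+1)}$. With many kernels, this means $S^{1/3}$ rounds for $p=1$ and $S^{1/5}$ rounds for $p=2$.

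Our contribution has two parts.

1. We give an algorithm with excess risk $\tilde O(\kappa)$ for bounded features and convex Lipschitz losses (Theorem 5.1). For smooth nonnegative losses the bound is $\tilde O(\kappa^2)$ when the optimal risk is $O(\kappa^2)$. The output need not lie in the MKL ball, but its coefficients have $l_1$ norm $O(\log m)$.

2. We prove that no learner in the model improves on these bounds by more than logarithmic factors, for the absolute loss and the square loss respectively (Theorem 6.1). This holds for all $m\ge2$, $p\ge1$ and $R\le S$, with unlimited data and computation, and even if the scores may inspect individual features.

Section 2 defines the model and reviews earlier work. Sections 3 and 4 develop the algorithm, and Section 5 analyzes it. Section 6 proves the lower bound. The appendix contains the proofs of the technical lemmas.

## 2 PRELIMINARIES

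### 2.1 MULTIPLE KERNEL LEARNING

Let $k_1,\dots,k_m$, $m\ge2$, be kernels with RKHSs $\mathcal H_r$ and Gram matrices $K_r$ on a training set $(x_i,y_i)_{i\le n}$. For $z\in\mathbb R^m$ write $|z|_a=(\frac1m\sum_r|z_r|^a)^{1/a}$. Fix $p\in[1,\infty)$. Let $q=\frac{2p}{p+1}$, and let $q^*=\frac{2p}{p-1}\in(2,\infty]$ be its dual exponent. The normalized $l_p$ MKL ball is
$$\mathcal F_p=\Big\{F=\frac1m\sum_{r=1}^m f_r\ :\ \frac1m\sum_{r=1}^m\|f_r\|_{\mathcal H_r}^q\le1\Big\}.$$
It is the union of the unit balls of the kernels $\frac1m\sum_r\beta_rk_r$ over all weights $\beta\ge0$ with $|\beta|_p\le1$ (Kloft et al, 2011). For a loss $\ell$ we put
$$\mathcal L(F)=\frac1n\sum_{i=1}^n\ell(F(x_i),y_i),\qquad \mathrm{OPT}=\inf_{F\in\mathcal F_p}\mathcal L(F),$$
and call $\mathcal L(F)-\mathrm{OPT}$ the excess risk.

We identify a function with its values on the training set. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. Define the seminorms
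$$g_r(u)=\tfrac1n\sqrt{u^\top K_ru},$$
and write $g(u)=(g_r(u))_{r\le m}$. The reproducing property gives $|\langle u,f\rangle|\le\|f\|_{\mathcal H_r}g_r(u)$.

### 2.2 RANDOM FEATURES AND SAMPLING ROUNDS

Each kernel has a representation $k_r(x,x')=\mathbb E_{\phi\sim\mathbb P_r}[\phi(x)\phi(x')]$. Hence $g_r(u)^2=\mathbb E_{\phi\sim\mathbb P_r}\langle\phi,u\rangle^2$. Also, a function $\mathbb E[\alpha(\phi)\phi]$ has $\mathcal H_r$-norm at most $\|\alpha\|_{L_2(\mathbb P_r)}$.

**Definition 2.1** A *score* is a positive, bounded, measurable function $w(r,\mathbb P_r,\phi)$. A *draw* with score $w$ returns a pair $(r,\phi)$ with law proportional to $w(r,\mathbb P_r,\phi)\,\mathbb P_r(d\phi)$. An *$(R,S)$-learner* knows the training set, the loss, $m$ and $p$, but not the kernels. It runs for at most $R$ rounds. In each round it chooses a finite list of scores, depending on earlier rounds and on its own randomness, and receives one independent draw for each. It makes at most $S$ draws in total and outputs a linear combination of the drawn features.

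A score can be computed locally by the machine that holds kernel $r$. A round is thus one parallel step, or one pass over the kernels, and $S$ is the number of seeds stored in the model. The draws of triply SGD form a single round with $w\equiv1$.

### 2.3 EARLIER WORK

**Fixed and greedy sampling.** Features from a fixed distribution give error $S^{-1/2}$ for one kernel (Rahimi and Recht, 2009). Celentano et al (2021) study them for non-Hilbert norms. Greedy selection gives error $S^{-1/2}$ over a convex hull in $S$ rounds (Jones, 1992; Barron, 1993). Afkanpour et al (2013) sample kernels from a distribution that changes in every iteration. Adding constraints sampled by multiplicative weights goes back to Clarkson (1995).

**Acceleration.** Smoothing reaches accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ passes (Nesterov, 2005). The closest result to ours is by Carmon et al (2021), sharpened by Asi et al (2021). They minimize a maximum of Lipschitz convex functions in $\tilde O(\epsilon^{-2/3})$ passes plus sampled gradient steps, and they prove that this is optimal for local oracles. Their exponent is the case $p=1$, $m\ge S=\epsilon^{-2}$ of (1). Their lower bound does not apply here, because a score sees an entire kernel.

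**Width reduction.** Building on Christiano et al (2011), Chin et al (2013) solve least squares problems with $m$ groups in $\tilde O(m^{1/3})$ weighted solves at fixed accuracy. Adil et al (2019) solve $l_a$ regression in $\tilde O(m^{(a-2)/(3a-2)})$ solves; see also Jambulapati et al (2022). At $a=q^*$ this exponent equals our $1/(2p+1)$, and our potential function comes from this line of work. These results are upper bounds, and they count solves that involve all rows or groups.

To our knowledge, the trade-off (1) between rounds and features and its optimality are new.

## 3 RESTRICTED PROBLEMS FOR $l_p$ MKL

In this section $\ell(\cdot,y)$ is convex and nonnegative, and its derivative is $H$-Lipschitz. For a finite set $\mathcal A$ of features and $\lambda>0$, let
$$P_\lambda(\mathcal A)=\min_\alpha\ \mathcal L\Big(\sum_{\phi\in\mathcal A}\alpha_\phi\phi\Big)+\lambda\|\alpha\|_1 .$$
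This value decreases as $\mathcal A$ grows, and it is at most $\mathcal L(0)$. Let $F_{\mathcal A}$ be the function given by a minimizer. Let $u_\lambda(\mathcal A)=\nabla\mathcal L(F_{\mathcal A})$ be the *residual*, with entries $\ell'(F_{\mathcal A}(x_i),y_i)$. We omit $\lambda$ when it is fixed.

**Lemma 3.1** *Let $u=u(\mathcal A)$.*

*(a) $|\langle\phi,u\rangle|\le\lambda$ for all $\phi\in\mathcal A$, and $\|u\|^2\le2HP(\mathcal A)$.*

*(b) If $\mathcal A'\subseteq\mathcal A$, then $\|u-u(\mathcal A')\|^2\le2H\,(P(\mathcal A')-P(\mathcal A))$.*

*(c) If $\mathcal A_1,\dots,\mathcal A_j\subseteq\mathcal A$, then $P(\mathcal A)\le\mathrm{OPT}+\big|\frac1j\sum_{i\le j} g(u(\mathcal A_i))\big|_{q^*}$.*

**Proof:** The optimality conditions give $|\langle\phi,u\rangle|\le\lambda$ and $\langle F_{\mathcal A},u\rangle=-\lambda\|\alpha\|_1$. Smoothness gives $0\le\mathcal L(F_{\mathcal A}-u/H)\le\mathcal L(F_{\mathcal A})-\|u\|^2/(2H)$. This proves (a).

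The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), applied at $F_{\mathcal A}$, becomes
$$\mathcal L(F)\ge P(\mathcal A)+\langle u,F\rangle+\tfrac1{2H}\|\nabla\mathcal L(F)-u\|^2\quad\text{for all }F.\tag{2}$$
Take $F=F_{\mathcal A'}$ with coefficients $\alpha'$. Then $\langle u,F\rangle\ge-\lambda\|\alpha'\|_1$ by (a), which gives (b).

For (c), apply (2) to each $\mathcal A_i$ and to $F=\frac1m\sum_r f_r\in\mathcal F_p$. This yields $\mathcal L(F)\ge P(\mathcal A)-\frac1m\sum_r\|f_r\|_{\mathcal H_r}\,g_r(u(\mathcal A_i))$. Now average over $i$ and use Hölder's inequality. □

By (c), it suffices to find residuals whose average correlation with the kernels is small. By (b), the residual can move far only when the objective drops.

## 4 REWEIGHTED KERNEL SAMPLING

Let $s=\min\{q^*,\,2+\ln m\}$. Then $s\ge2$ and $|z|_{q^*}\le3|z|_s$ for all $z\in\mathbb R^m$. The parameters of the algorithm are $T=2^J$ and a multiple $S_0\ge2$ of $T$. Put $K=\lceil\log_2S_0\rceil$.

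**Algorithm 1** $\mathcal A=\textbf{Phase}(\mathcal A,\lambda,\Gamma)$

1. Set $u_0=u_\lambda(\mathcal A)$, and $a_r=\lambda$ for all $r$.
2. For $t=1,\dots,T$:
   - Set $b_r=a_r+g_r(u_{t-1})$ and $w_t(r)=b_r^{s-1}/\sum_{r'}b_{r'}^{s-1}$.
   - Draw $S_0/T$ pairs $r\sim w_t$, $\phi\sim\mathbb P_r$, and add the features to $\mathcal A$.
   - Set $u_t=u_\lambda(\mathcal A)$.
   - If $\|u_t-u_{t-1}\|^2\le4H\Gamma/T$, *accept* the step: set $a_r=a_r+g_r(u_t)$ for all $r$.

**Algorithm 2** $F=\textbf{Learn}(S_0,T)$

1. Draw $S_0$ pairs with $r$ uniform and $\phi\sim\mathbb P_r$. Call the set of features $\mathcal A_0$.
2. In parallel for $\lambda\in\{1,\frac12,\dots,2^{-K}\}$:
   - Set $\mathcal A_\lambda=\mathcal A_0$.
   - If $T>1$, set $\mathcal A_\lambda=\textbf{Phase}(\mathcal A_\lambda,\lambda,2^{-k})$ for $k=0,\dots,K-1$.
3. Return a minimizer of $\mathcal L$ over the combinations of all drawn features with $\|\alpha\|_1\le2000s$.

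The counter $a_r$ records how strongly kernel $r$ has been correlated with past residuals. The score $b_r$ guesses its next value from the latest residual, as in optimistic online learning (Rakhlin and Sridharan, 2013). On an accepted step the guess is accurate, because the residual barely moved. The uniform sample $\mathcal A_0$ ensures that the error of the guess cannot be large for many kernels at once.

Algorithm 2 uses $1+KT$ rounds, or one round if $T=1$. It makes at most $(K^2+K+1)S_0$ draws. Its scores depend on kernel $r$ only through $K_r$.

## 5 ANALYSIS

We use A1, A2, and one of A3 and A4.

**A1.** All features satisfy $|\phi(x)|\le1$.

**A2.** The loss $\ell(\cdot,y)$ is convex and nonnegative, and $\ell(0,y)\le1$.

**A3.** The loss $\ell(\cdot,y)$ is 1-Lipschitz.

**A4.** The derivative of $\ell(\cdot,y)$ is $H$-Lipschitz, where $H\ge1$.

The notation $\tilde O$ hides a universal constant and a universal power of $\ln(mS/\delta)$.

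**Theorem 5.1 (Upper Bound)** *Assume A1 and A2. For all $m\ge2$, $p\ge1$, $1\le R\le S$ and $\delta\in(0,1)$, there is an $(R,S)$-learner whose output has $\|\alpha\|_1\le2000s$ and satisfies, with probability at least $1-\delta$,*
$$\mathcal L(F)-\mathrm{OPT}\le\begin{cases}\tilde O(\kappa)&\text{under A3},\\[2pt] \tilde O\big(\kappa\sqrt{H\cdot\mathrm{OPT}}+H\kappa^2\big)&\text{under A4}.\end{cases}$$

**Remarks.** No lower bound on the optimal kernel weights is assumed, and the bound does not depend on $n$. If each kernel has a single feature, then $\mathcal F_1$ is the symmetric convex hull of the $m$ features. For a target in this hull, the theorem gives the greedy rate $\tilde O(1/S)$ for the squared error in $\lceil S^{1/3}\rceil$ rounds instead of $S$.

The proof uses three lemmas, which are proved in Appendix A. They concern a loss with $H$-Lipschitz derivative. Put $\delta'=\delta/(K^2+K+1)$ and
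$$\Lambda=46\ln^2\frac{16S_0}{\delta'},\qquad\mu=\frac{\min(m,S_0)^{1/2-1/s}}{\sqrt{S_0}},$$
$$\rho=160\,s\,(J+2)\sqrt\Lambda\,\big(S_0^{-1/2}+\mu T^{1/s-3/2}\big).$$
Within a phase, $P_t$ denotes the value of $P_\lambda(\mathcal A)$ after step $t$, and $P_0$ its initial value.

**Lemma 5.2** *With probability at least $1-\delta'$, the following holds for all $v\in\mathbb R^n$ and $\lambda>0$. If $|\langle\phi,v\rangle|\le\lambda$ for all $\phi\in\mathcal A_0$, then*
$$|g(v)|_s\le3\lambda+\sqrt\Lambda\,\mu\|v\|.$$

**Lemma 5.3** *In each phase, with probability at least $1-\delta'$,*
$$\frac1T\sum_{t=1}^T\sum_rw_t(r)g_r(u_t)\le3\lambda+(J+2)\sqrt{\frac\Lambda{S_0}}\Big(\|u_0\|+\sqrt{2H(P_0-P_T)}\Big).$$

**Lemma 5.4** *Suppose that the conclusions of Lemmas 5.2 and 5.3 hold and that $P_0-P_T\le\Gamma$. Then*
$$P_T\le\mathrm{OPT}+432s\lambda+\rho\big(\|u_0\|+\sqrt{H\Gamma}\big).$$

**Proof of Theorem 5.1:** With probability at least $1-\delta$, the conclusion of Lemma 5.2 holds and that of Lemma 5.3 holds in all $K(K+1)$ phases. We work on this event. We first treat a loss satisfying A4. Let $G=1$ if it also satisfies A3, and $G=\infty$ otherwise, so that all residuals have norm at most $G$.

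*Step 1: one value of $\lambda$.* Put $x=\mathrm{OPT}+432s\lambda$. Let $\theta=x+\rho$ if $G=1$, and $\theta=x+\rho\sqrt{2Hx}+2H\rho^2$ otherwise. In the second case $\sqrt\theta\le\sqrt x+\rho\sqrt{2H}$. So in both cases
$$x+\rho\min(G,\sqrt{2H\theta})\le\theta.\tag{3}$$

Let $T>1$. We claim that after $k$ phases
$$P\le\theta+\max(2^{-k},36H\rho^2).$$
This is true for $k=0$, since $P\le\mathcal L(0)\le1$. If $2^{-k}\le36H\rho^2$, the claim persists because $P$ never increases.

Otherwise the next phase starts with $P_0\le\theta+\Gamma$, where $\Gamma=2^{-k}$. If $P_0-P_T>\Gamma$, then $P_T\le\theta$. If not, Lemma 3.1(a) gives $\|u_0\|\le\min(G,\sqrt{2H\theta})+\sqrt{2H\Gamma}$. Lemma 5.4 and (3) then give
$$P_T\le\theta+3\rho\sqrt{H\Gamma}\le\theta+\Gamma/2.$$
This proves the claim. Since $2^{-K}\le1/S_0\le\rho^2$, we end with $P_\lambda(\mathcal A_\lambda)\le\theta+36H\rho^2$.

If $T=1$, apply Lemmas 3.1 and 5.2 to $u(\mathcal A_0)$. They give $P\le x+\rho\min(G,\sqrt{2HP})$, which implies $P\le\theta$.

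Finally, $\rho\sqrt{2Hx}\le\rho\sqrt{2H\cdot\mathrm{OPT}}+432s\lambda+H\rho^2/2$. So in all cases
$$P_\lambda(\mathcal A_\lambda)\le\mathrm{OPT}+864s\lambda+\epsilon_0,\tag{4}$$
where $\epsilon_0=\rho+36H\rho^2$ if $G=1$, and $\epsilon_0=\rho\sqrt{2H\cdot\mathrm{OPT}}+39H\rho^2$ otherwise.

*Step 2: the output.* Let $\mathcal A$ contain all drawn features. By Lagrangian duality, the output satisfies
$$\mathcal L(F)=\sup_{\lambda>0}\,\big(P_\lambda(\mathcal A)-2000s\lambda\big).$$
For $\lambda>1$ the expression is negative. For $\lambda\le1$ there is a grid value $\lambda'\in[\lambda,2\lambda+2^{-K}]$, and $P_\lambda(\mathcal A)\le P_{\lambda'}(\mathcal A_{\lambda'})$. By (4),
$$\mathcal L(F)\le\mathrm{OPT}+\epsilon_0+864s/S_0\le\mathrm{OPT}+\epsilon_0+\rho^2.$$

*Step 3: Lipschitz losses.* Under A3 we may assume $\rho\le1$, since otherwise the zero function suffices. Put $H=1/\rho$ and run the algorithm on
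$$\ell_H(z,y)=\min_{z'}\ \ell(z',y)+\tfrac H2(z-z')^2.$$
This loss satisfies A2, A3 and A4, and $\ell-\frac1{2H}\le\ell_H\le\ell$. The excess risk for $\ell$ is therefore at most $39\rho$.

*Step 4: parameters.* Let $K_0=\lceil\log_2S\rceil$ and $S_1=S/(K_0^2+K_0+1)$. If $S_1<4$, then $S$ is bounded and the zero function suffices. Otherwise let $T$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{(R-1)/K_0,\ S_1/2\}\big\},$$
and let $S_0=T\lfloor S_1/T\rfloor$. Then Algorithm 2 is an $(R,S)$-learner, and both $R/T$ and $S/S_0$ are $O(K_0^2)$.

With $M=\min(m,S_0)$ we have
$$\mu T^{1/s-3/2}=S_0^{-1/2}\,T^{-1}(M/T)^{1/2-1/s},\qquad 0\le\tfrac12-\tfrac1s\le\tfrac1{2p}.$$
Whether $M\ge T$ or $M<T$, this is at most $\kappa_p(m,S_0,T)$. Hence $\rho=\tilde O(\kappa)$. □

The data contribute one more additive term.

**Corollary 5.5** *Assume A1, A2 and A3, and let the training examples be i.i.d. With probability at least $1-2\delta$, the population risk of the output exceeds the infimum of the population risk over $\mathcal F_p$ by at most $\tilde O(\kappa+n^{-1/2})$.*

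**Proof:** The scores do not depend on $\phi$. We may therefore generate $S$ features of every kernel before seeing the data, and let each draw take the next unused one. The output lies in $2000s$ times the symmetric convex hull of these $mS$ functions.

This class has Rademacher complexity $O(s\sqrt{\ln(mS)/n})$ and is bounded by $2000s$. So its empirical and population risks differ uniformly by $\tilde O(n^{-1/2})$ (Bartlett and Mendelson, 2002). Hoeffding's inequality handles a fixed near-optimal member of $\mathcal F_p$, which is bounded by 1. Now apply Theorem 5.1. □

## 6 LOWER BOUND

**Theorem 6.1 (Lower Bound)** *There is a universal constant $c_0>0$ with the following property. Let $m\ge2$, $p\ge1$ and $1\le R\le S$. For every $(R,S)$-learner there are kernels satisfying A1 and a training set with labels in $[-1,1]$ such that, with probability at least $1/2$, every linear combination $F$ of the drawn features has*
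$$\mathcal L(F)-\mathrm{OPT}\ge\begin{cases}c_0\,\kappa/\sqrt{\ln(mS)}&\text{for }\ell(z,y)=|z-y|,\\[2pt] c_0\,\kappa^2/\ln(mS)&\text{for }\ell(z,y)=(z-y)^2.\end{cases}$$
*For the square loss, the instance also has $\mathrm{OPT}\le\kappa^2$.*

**Remarks.** Both bounds match Theorem 5.1 up to logarithmic factors. With $R=\min(m,S)^{1/(2p+1)}/\gamma$ rounds, the excess absolute loss is at least $c_0\gamma^{1+1/(2p)}/\sqrt{S\ln(mS)}$.

The training set can be read as the population, so more data do not help. The coefficients of $F$ are unrestricted. In particular, the case $R=1$ covers triply SGD with any step sizes. This does not contradict Li et al (2017), who fix the regularization parameter and assume that the kernel weights are bounded below.

### 6.1 POINTER CHASING ON PERMUTATIONS

Let $U$ and $W$ be disjoint sets of size $N$, and fix $o\in U$. Alice holds a uniformly random bijection $\sigma:U\to W$. Bob holds an independent uniformly random bijection $\tau:W\to U$. We view both as sets of directed edges. An edge is *exposed* by a transcript if it is present in every input pair that produces this transcript.

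**Lemma 6.2** *Consider a deterministic protocol with $k$ messages and at most $B$ bits in total, in which the length of each message is determined by the earlier messages. Suppose $N\ge200(B+2k)$. Then with probability at least $4/5$, the walk from $o$ along exposed edges has at most $20k$ edges.*

Known bounds for pointer chasing show that saving one round out of $k$ costs $\Omega(N/k)$ bits (Mao et al, 2025; see also Nisan and Wigderson, 1993). Losing this factor $k$ would change the exponent of $R$ in (1). The lemma avoids the loss by ruling out only a constant-factor saving in rounds. Its proof is in Appendix B.

### 6.2 HARD INSTANCES

**Proof of Theorem 6.1:** We treat the two terms of (1) separately and use the instance for the larger one. In both instances the training inputs are all points of a cube $\{\pm1\}^V$. A linear function $Z=\sum_vz_vx_v$ has $\mathbb EZ^2=\|z\|_2^2$ and $\mathbb EZ^4\le3\|z\|_2^4$. By Hölder's inequality,
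$$\|z\|_2/\sqrt3\le\mathbb E|Z|\le\|z\|_2.\tag{5}$$

*The first term.* Let $|V|=2S$, and let every $\mathbb P_r$ be uniform on the coordinate functions. The label $y=\frac1{2S}\sum_vx_v$ lies in $\mathcal F_p$, so $\mathrm{OPT}=0$. At least $S$ coordinates are never drawn. Hence the coefficient vector of $y-F$ has norm at least $1/(2\sqrt S)$, and (5) gives the claim.

*The second term: construction.* We hide a chain of the kind used in first-order lower bounds (Nesterov, 2004). Let $L=500R$ and $N=\lceil C\,S\ln(mS)\rceil$, where $C$ is a large universal constant. Let $V=U\cup W$, and draw $\sigma,\tau$ as above.

The edge from $v$ to $v'$ has the feature $(x_v-x_{v'})/2$. The only exception is the edge entering $o$, whose feature is zero.

Put $m_0=\min(\lfloor m/2\rfloor,S)$ and $D=\lceil N/m_0\rceil\le2N/m_0$. Split each of $U$ and $W$ into $m_0$ fixed groups of size at most $D$. A group defines a kernel whose feature is uniform over $D$ slots. The slots hold the features of the edges leaving the group, padded with zeros.

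Use $n_0=\lfloor m/(2m_0)\rfloor$ copies of each of these $2m_0$ kernels, and let the remaining kernels be zero. Note that $m/n_0\le4m_0$. Alice owns the kernels of the groups in $U$ and the zero kernels. Bob owns the rest. The label is
$$y=c\,x_o,\qquad c=\tfrac18\,m_0^{1/(2p)}N^{-1/2}L^{-1/q}\le1.$$

*A good predictor exists.* The cycle of $\tau\sigma$ through $o$ has a length that is uniform on $\{1,\dots,N\}$. So with probability at least $1-L/N\ge9/10$, the walk from $o$ begins with $L$ distinct vertices $v_0=o,v_1,\dots,v_{L-1}$. Define
$$F^*=c\sum_{j=1}^{L-1}\Big(1-\frac jL\Big)(x_{v_{j-1}}-x_{v_j}).$$
Then $y-F^*=\frac cL\sum_{j<L}x_{v_j}$, whose coefficient vector has norm $c/\sqrt L$.

The function $F^*$ uses fewer than $L$ edge features, each with coefficient at most $2c$. The part of $F^*$ in one group, with coefficient vector $z$, has RKHS norm at most $\sqrt D\|z\|_2\le\sqrt D\|z\|_q$. Assign $m/n_0$ times this part to each copy of the group's kernel. Then $F^*=\frac1m\sum_rf_r$, and
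$$\Big(\frac1m\sum_r\|f_r\|_{\mathcal H_r}^q\Big)^{1/q}\le\Big(\frac m{n_0}\Big)^{1/q^*}\sqrt D\,L^{1/q}\,2c\le1.$$
The last step uses $\frac1{q^*}+\frac1{2p}=\frac12$. So $F^*\in\mathcal F_p$. Hence $\mathrm{OPT}\le c/\sqrt L$ for the absolute loss, and $\mathrm{OPT}\le c^2/L$ for the square loss.

*Simulating the learner.* The learner's randomness is public. At the start of a round both players know the learner's view, and hence its scores.

For each score, Alice computes the total mass $Z_A>0$ that it gives to her kernels. She samples a candidate $(r,\phi)$ from her part of the distribution. She also forms $t_A=\xi_A/Z_A$, where $\xi_A$ is a fresh private standard exponential variable. Bob does the same. The candidate with the smaller value of $t$ is an exact draw.

The players compare $t_A$ and $t_B$ by exchanging a quantile. Given the public randomness and the transcript before this round, their inputs and private coins are independent. Let $Q$ be the conditional distribution function of $t_B$. It is continuous and known to both players.

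Alice sends her candidate and $\lceil10S\,Q(t_A)\rceil$. Bob compares this number with $\lceil10S\,Q(t_B)\rceil$, then sends his candidate and the winner. The comparison can be wrong only if the two integers are equal. This has probability at most $1/(10S)$, because $Q(t_B)$ is uniform and independent of $t_A$. So the simulation agrees with a true run with probability at least $9/10$.

A candidate is described by its index $r$ and its edge, or by a symbol for the zero feature. All draws of a round are handled together. The protocol thus has $2R$ messages and $B=O(S\ln(mN))$ bits. For large $C$ we have $N\ge200(B+4R)$.

Every drawn nonzero feature is an exposed edge. We apply Lemma 6.2 for each fixing of the coins. With probability at least $1-\frac1{10}-\frac1{10}-\frac15=\frac35$, the predictor $F^*$ exists and the connected component of $o$ among the drawn nonzero features has at most $40R+1\le L/12$ vertices. Here we use that the edge entering $o$ has the zero feature, so this component is an initial segment of the walk from $o$. By averaging, the same probability bound holds for some fixed $\sigma,\tau$.

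*The learner's error.* Let $F$ be any combination of the drawn features. Its coefficients on the component of $o$ sum to zero, so those of $y-F$ sum to $c$. By Cauchy–Schwarz, the coefficient vector of $y-F$ has norm at least $\sqrt{12}\,c/\sqrt L$.

By (5), the excess risk is at least $c/\sqrt L$ for the absolute loss. It is at least $11c^2/L$ for the square loss. Finally,
$$\frac c{\sqrt L}=\tfrac18\,m_0^{1/(2p)}N^{-1/2}L^{-1-1/(2p)},\qquad\tfrac13\min(m,S)\le m_0\le\min(m,S).$$
This quantity is at most $\kappa$. It is also at least a universal constant times the second term of (1), divided by $\sqrt{\ln(mS)}$. □

## 7 CONCLUSION

For bounded random features and convex Lipschitz losses, we determined up to logarithmic factors the worst-case excess risk of $l_p$ MKL with $S$ features drawn in $R$ rounds. Learning the kernel weights need not cost more features than a single kernel does. It does cost $\min(m,S)^{1/(2p+1)}$ rounds, and no choice of scores avoids this.

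Our results count draws and rounds rather than arithmetic operations. The algorithm evaluates its scores exactly and solves the restricted problems exactly, and we have not optimized its constants. The hard kernels are constructed for the purpose. It remains open whether fewer rounds suffice for specific families such as Gaussian kernels.

## A PROOFS FOR THE UPPER BOUND

We first prove a margin bound for adaptively sampled vectors. It uses the Gaussian perturbation argument of Langford and Shawe-Taylor (2002).

**Lemma A.1** *Let $\psi_1,\dots,\psi_{S_0}$ be an adapted sequence of random vectors in the unit ball of a Euclidean space. Let $\nu$ be the sum over $i$ of the conditional laws of $\psi_i$ given the past. With probability at least $1-\delta'$, for all $v$ and all $\lambda\ge\max_i|\langle\psi_i,v\rangle|$,*
$$\int\big(|\langle\psi,v\rangle|-3\lambda\big)_+^2\,\nu(d\psi)\le\Lambda\|v\|^2.$$

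**Proof:** For a fixed $z$, put $\pi(z)=\nu\{|\langle\psi,z\rangle|>2\}$. Let $I(z)$ be the indicator that $|\langle\psi_i,z\rangle|\le2$ for all $i$. Since $(1-x)e^x\le1$, conditioning on one step at a time gives $\mathbb E[I(z)e^{\pi(z)}]\le1$.

Let $\gamma_v$ be the isotropic Gaussian law with mean $v$ and variance $1/(2\ln(16S_0))$ in each direction. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$,
$$\int I(z)e^{\pi(z)}\,\gamma_0(dz)\le1/\delta'.\tag{6}$$
Fix such an outcome.

Let $v$ satisfy $|\langle\psi_i,v\rangle|\le1$ for all $i$, and put $h=\nu\{|\langle\psi,v\rangle|>3\}$. For $z\sim\gamma_v$ and any $\|\psi\|\le1$, the event $|\langle\psi,z-v\rangle|>1$ has probability at most $1/(8S_0)$. A union bound gives $I(z)=1$ with probability at least $7/8$. Markov's inequality gives $\pi(z)\ge h/2$ with probability at least $3/4$.

So the set $\mathcal E$ on which both hold has $\gamma_v(\mathcal E)\ge1/2$. By Cauchy–Schwarz,
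$$\gamma_v(\mathcal E)^2\le\gamma_0(\mathcal E)\exp\big(2\ln(16S_0)\|v\|^2\big).$$
Together with (6), this gives $h\le4\ln(16S_0)\|v\|^2+2\ln(4/\delta')$. If $h>0$, then $\|v\|>3$. Hence $h\le5L_0\|v\|^2$, where $L_0=\ln(16S_0/\delta')$.

For general $v$ and $x>3\lambda$, apply this bound to $3v/x$:
$$\nu\{|\langle\psi,v\rangle|>x\}\le\min\big(S_0,\ 45L_0\|v\|^2/x^2\big).$$
The left side vanishes for $x\ge\|v\|$. The integral in the lemma is therefore at most
$$\int_0^{\|v\|/\sqrt{S_0}}2xS_0\,dx+\int_{\|v\|/\sqrt{S_0}}^{\|v\|}\frac{90L_0\|v\|^2}{x}\,dx\le46L_0^2\|v\|^2.\qquad\square$$

In the next two proofs we write
$$\bar g_r(v)^2=\mathbb E_{\phi\sim\mathbb P_r}\big(|\langle\phi,v\rangle|-3\lambda\big)_+^2.$$
Then $g_r(v)\le3\lambda+\bar g_r(v)$ and $\bar g_r(v)\le\|v\|$.

**Proof of Lemma 5.2:** Lemma A.1, applied to the uniform draws, gives $|\bar g(v)|_2^2\le\Lambda\|v\|^2/S_0$. Hence
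$$|\bar g(v)|_\infty^2\le\min\big(\|v\|^2,\ m|\bar g(v)|_2^2\big)\le\Lambda\|v\|^2\min(m,S_0)/S_0.$$
Now use $|z|_s\le|z|_\infty^{1-2/s}|z|_2^{2/s}$ and the triangle inequality. □

**Proof of Lemma 5.3:** We encode the whole trajectory as one short vector, using the dyadic decomposition familiar from continual counting (Dwork et al, 2010).

Let $v$ consist of the block $u_0$ and one block $u_j-u_i$ for each dyadic interval $(i,j]\subseteq(0,T]$. Each of the $J+1$ dyadic levels partitions $(0,T]$. So Lemma 3.1(b) gives
$$\|v\|^2\le\|u_0\|^2+2H(J+1)(P_0-P_T).$$

Each interval $(0,t]$ is a disjoint union of at most $J+1$ dyadic intervals. For a feature $\phi$ drawn in step $t$, let $\psi$ equal $\phi/\sqrt{J+2}$ in the blocks of these intervals and in the block of $u_0$, and zero elsewhere. Then $\|\psi\|\le1$ and
$$\big\langle\psi,\sqrt{J+2}\,v\big\rangle=\langle\phi,u_t\rangle.$$
By Lemma 3.1(a), this is at most $\lambda$ in absolute value for every feature drawn in step $t$.

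Lemma A.1 holds for all vectors simultaneously, so it applies to the random vector $\sqrt{J+2}\,v$. It gives
$$\frac{S_0}T\sum_t\sum_rw_t(r)\,\bar g_r(u_t)^2\le\Lambda(J+2)^2\big(\|u_0\|^2+2H(P_0-P_T)\big).$$
Divide by $S_0$ and apply Jensen's inequality. □

**Proof of Lemma 5.4:** By Lemma 3.1(b), $\sum_t\|u_t-u_{t-1}\|^2\le2H\Gamma$. So at least $T/2$ steps are accepted. Let $A$ be the value of $|a|_s$ at the end of the phase. Lemma 3.1(c), applied to the accepted steps, gives
$$P_T\le\mathrm{OPT}+6A/T.\tag{7}$$

Consider an accepted step $t$, which changes $a$ to $a'=a+g(u_t)$. Put $d=g(u_t-u_{t-1})$. Since $g_r$ is a seminorm, $|a'_r-b_r|\le d_r$. Both $u_t$ and $u_{t-1}$ have correlation at most $\lambda$ with every feature in $\mathcal A_0$. Lemma 5.2, with $2\lambda$ in place of $\lambda$, gives
$$|d|_s\le\Delta:=6\lambda+2\mu\sqrt{\Lambda H\Gamma/T}.$$

If $d_r\le b_r/s$, then $(a'_r)^{s-1}\le3b_r^{s-1}$. Otherwise $a'_r\le(s+1)d_r$. Also, $(a_r')^s-a_r^s\le s(a'_r)^{s-1}g_r(u_t)$ by convexity. So in both cases
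$$(a'_r)^s-a_r^s\le3s\,b_r^{s-1}g_r(u_t)+\big((s+1)d_r\big)^s.\tag{8}$$

Suppose that $A\ge s\Delta$. Then $|b|_s\le|a'|_s+\Delta\le(1+1/s)A$, and hence
$$\frac1m\sum_rb_r^{s-1}\le|b|_s^{s-1}\le3A^{s-1}.$$
Average (8) over $r$ and sum over the accepted steps. With $\Sigma=\sum_{t=1}^T\sum_rw_t(r)g_r(u_t)$, and using $\lambda\le\Delta$, we obtain
$$A^s\le9sA^{s-1}\Sigma+2T\big((s+1)\Delta\big)^s.$$
One of the two terms on the right is at least $A^s/2$. Since $s\ge2$, it follows that
$$A\le18s\Sigma+3sT^{1/s}\Delta.$$
This bound is also true when $A<s\Delta$.

Substitute it into (7), and bound $\Sigma/T$ by Lemma 5.3. The terms in $\lambda$ total at most $(324+108)s\lambda$. The other terms total at most
$$108s(J+2)\sqrt{\Lambda/S_0}\,\big(\|u_0\|+\sqrt{2H\Gamma}\big)+36s\sqrt\Lambda\,\mu T^{1/s-3/2}\sqrt{H\Gamma}\le\rho\big(\|u_0\|+\sqrt{H\Gamma}\big).\qquad\square$$

## B PROOF OF LEMMA 6.2

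We adapt the density-restoring partition of Göös et al (2017) to bijections. Mao et al (2025) used such partitions for pointer chasing on functions.

We refine the transcript into a *state* $(X,E_A,Y,E_B)$. Given the state, $(\sigma,\tau)$ is uniform on $X\times Y$. All members of $X$ contain the *fixed* edges $E_A$, and all members of $Y$ contain $E_B$. Write $E=E_A\cup E_B$.

We keep $(X,E_A)$ *spread*: every set $I$ of edges outside $E_A$ is contained in at most a fraction $\big(2e/(N-|E_A|)\big)^{|I|}$ of $X$. We do the same for $(Y,E_B)$. The initial state has $E=\emptyset$. It is spread because
$$j!/(j-i)!\ge(j/e)^i\qquad\text{for }0\le i\le j.\tag{9}$$

*Restoring the invariant.* Suppose that Alice speaks, and that her message leaves the set $X'\subseteq X$. Put $f=|E_A|$. If $f=N$ there is nothing to do. Otherwise put $X^{(1)}=X'$, and repeat the following while $X^{(i)}$ is nonempty.

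Choose an inclusion-maximal set $I_i$ of edges outside $E_A$ that is contained in at least a fraction $(2e/(N-f))^{|I_i|}$ of $X^{(i)}$. The empty set qualifies, so such a set exists. Let $X_i$ consist of the members of $X^{(i)}$ that contain $I_i$, and put $X^{(i+1)}=X^{(i)}\setminus X_i$.

If $\sigma\in X_i$, Alice's new state is $(X_i,E_A\cup I_i)$. It is spread by the maximality of $I_i$. Bob's messages are treated in the same way.

*Few edges are fixed.* Let $\operatorname{def}(X,E_A)=\log_2\big((N-|E_A|)!/|X|\big)$. This is nonnegative, and it is zero initially. By (9) and the choice of $I_i$,
$$\operatorname{def}(X_i,E_A\cup I_i)+|I_i|\le\operatorname{def}(X,E_A)+\log_2\frac{|X|}{|X'|}+\log_2\frac{|X'|}{|X^{(i)}|}.$$
The expectation of the second term on the right is the entropy of the message, which is at most its length. The expectation of the third is at most $\int_0^1\log_2(1/x)\,dx\le2$.

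Summing over the messages gives $\mathbb E|E|\le B+2k$ for the final state. So the final state has $|E|\le N/20$ with probability at least $9/10$. In that case every exposed edge is fixed, since otherwise spreadness would force $1\le2e/(N-|E|)$.

*Each message makes little progress.* Let $h$ be the number of edges in the walk from $o$ along $E$, stopped if it returns to $o$. Condition on a state with $|E|\le N/20$, and suppose that Alice speaks next. Her message does not change $E_B$. So the new value of $h$ is at most the length of the walk from $o$ in $\sigma\cup E_B$.

If the current walk is closed or ends in $W$, it cannot grow. Otherwise it continues along an unfixed edge of $\sigma$ to a vertex $v_1\in W$. No fixed edge enters $v_1$. So $v_1$ starts a *run*, that is, a maximal path in $E$, possibly without edges. The walk follows this run. It can take a second unfixed edge only if the run ends in $U$, and in that case the run is nonempty. The same holds after each later unfixed edge.

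Runs are vertex-disjoint. Hence there are at most $|E|$ nonempty runs, and their total length is at most $|E|$. The heads $v_1,\dots,v_j$ of the first $j$ unfixed edges determine these edges. By spreadness, each sequence of heads occurs with probability at most $\theta^j$, where $\theta=2e/(N-|E_A|)$.

Put $\eta=\theta|E|\le0.3$. The walk takes a $j$-th unfixed edge with probability at most $\eta^{j-1}$. The run that follows this edge contributes at most $\eta^{j-1}\theta|E|=\eta^j$ edges in expectation. The expected increase of $h$ is therefore at most
$$\sum_{j\ge1}(\eta^{j-1}+\eta^j)=\frac{1+\eta}{1-\eta}\le2.$$
The same bound holds for Bob's messages.

Since $E$ only grows, the final state satisfies $\mathbb E\big[h\cdot\mathbf 1\{|E|\le N/20\}\big]\le2k$. So the event that $|E|\le N/20$ and $h>20k$ has probability at most $1/10$. Hence, with probability at least $4/5$, all exposed edges are fixed and $h\le20k$. □
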